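# Sequential Sampling for Functional Classification: Sharp Average Budgets and When the Dense–Sparse Phase Transition Disappears

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tian and Cao (2026) showed that classifying functional data from a fixed grid at the fully observed minimax rate takes polynomially many readings per curve in the sample size $n$. We determine how far this threshold falls when readings are taken sequentially and their expected number is charged. We assume Besov curves of smoothness $\tau>q/2$ on $[0,1]^q$, a $\gamma$-smooth posterior in the Lipschitz range, and a margin exponent $\alpha>0$ with a sufficiently large margin constant. The basis and the parameters are known. Put $r=\tau/q$. Over all randomized, adaptive designs with exact readings, the least budget has one of five orders:

- polynomial in $n$ if $\alpha(r+\frac12)<1$;
- $(\log n)^{1+\alpha/2}$ if $\alpha(r+\frac12)=1$;
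- $(\log n)^{1-\alpha r}$ if $\alpha r<1<\alpha(r+\frac12)$;
- $\log\log n$ if $\alpha r=1$;
- bounded if $\alpha r>1$.

In the last case the phase transition disappears. These budgets give the fully observed rate up to a constant for mixed smoothness with a unique roughest coordinate, and up to an arbitrarily small loss in the exponent otherwise. We also find the budget, up to constants, for Gaussian measurement noise and for dyadic grids read in a limited number of visits.

## 1 Introduction

In functional classification, a label $Y\in\{-1,1\}$ is predicted from a curve or image $X:[0,1]^q\to\mathbb R$ that can be read at only finitely many points. The number of readings needed to match a classifier that sees whole curves is the *dense–sparse threshold*.

Wang et al. [2026] studied this threshold for posteriors that depend on infinitely many basis scores. With $m$ grid points per curve and $q=1$, their rate is, up to logarithms,

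$$n^{-\frac{1+\alpha}{2+\alpha+1/\beta^*}}+m^{-\tau(1+\alpha)},$$

where $\beta^*$ measures the smoothness of the posterior. The threshold is therefore a power of $n$.

The margin condition that produces this rate also says that few curves lie close to the decision boundary. A fixed grid spends as much on the easy curves as on these few. This raises a question: *how many readings per curve are needed on average if the experimenter may choose where to read next and when to stop?*

We answer it up to constant factors, under the assumptions of Section 3. The upper bounds come from a **cascade** that measures a curve more finely only while its label is in doubt. The lower bounds cover every procedure. Table 1 gives the results.

Two difficulties arise. First, the boundary must be learned from coarsely measured curves, with no assumption on their density. Second, a mistake on an easy curve is expensive, so early decisions need a confidence that grows with $n$. The price of that confidence creates the logarithmic regimes.

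**Table 1:** Order of the least average number of readings per curve that gives excess risk of order $n^{-(1+\alpha)b}$. Here $r=\tau/q$, $\lambda=r+\frac12$ and $b=1/(2+\alpha+p)$. The exponent $p$ equals $1/\beta^*$ or is arbitrarily close to it (Section 3).

| Design | Condition | Budget |
|---|---|---|
| Grid, one visit (setting of Wang et al. [2026]) | all $\alpha>0$ | $n^{b/r}$ |
| Dyadic grids, $R$ visits | all $\alpha>0$ | $n^{b/[r(1+\alpha r+\dots+(\alpha r)^{R-1})]}$ |
| Dyadic grids, unlimited visits | $\alpha r<1$, $=1$, $>1$ | $n^{b(1/r-\alpha)}$, $\ \log n$, $\ 1$ |
| Any points, exact | $\alpha\lambda<1$ | $n^{b(1/\lambda-\alpha)}$ |
| | $\alpha\lambda=1$ | $(\log n)^{1+\alpha/2}$ |
| | $\alpha r<1<\alpha\lambda$ | $(\log n)^{1-\alpha r}$ |
| | $\alpha r=1$ | $\log\log n$ |
| | $\alpha r>1$ | $1$ |
| Any points, noisy | $\alpha<2$, $=2$, $>2$ | $n^{b(2-\alpha)}$, $\ (\log n)^2$, $\ \log n$ |

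**Related work.** Dense–sparse transitions are known for mean estimation [Cai and Yuan, 2011], functional linear regression [Yan and Yao, 2026] and classification [Wang et al., 2026]. Ji and Müller [2017] optimize a prescribed number of design points. In these works the number of readings does not respond to the curve being read. Classifier cascades are well established [Trapeznikov et al., 2013; Liu et al., 2026], but we know of no minimax sampling threshold for them in functional data.

Three earlier ideas enter our proofs.

1. Refining only near a decision threshold is used in Monte Carlo estimation of probabilities [Broadie et al., 2011; Elfverson et al., 2016; Haji-Ali et al., 2022]. There the quantity being thresholded is given, whereas we must learn it.
2. Bakhvalov [1959] showed that randomization gains $1/2$ in the integration exponent. Kunsch and Rudolf [2019] found the optimal dependence on the confidence level, which is our function $\Gamma$ in (1). We prove the versions we need: vector-valued, with $L^2$ weights, and for sign tests with a random number of readings.
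3. Each stage is fitted by the disagreement-based regression of Amortila et al. [2024]. We extend its guarantee to approximation errors that are small only with high probability.

**Contributions.**

- **The limit of all sampling designs.** Theorem 3.4 gives the order of the least budget for exact and for noisy readings, with no logarithmic gap. To our knowledge these thresholds are new.
- **The value of each visit.** Theorem 3.2 shows that $R$ visits to dyadic grids multiply the exponent of the discretization error by exactly $1+\alpha r+\dots+(\alpha r)^{R-1}$.
- **One classifier for every regime.** The same cascade attains all the bounds, with the budget imposed on training and test curves alike.

**Notation and mathematical conventions.** Constants $c,C>0$ may change from line to line. They may depend on the model parameters, the basis, $p$ and $R$, but not on the sample size, the target accuracy or the distribution. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\sigma_s(t)=1/(1+e^{-t})$. The dyadic grid of level $\ell\ge0$ is $\{2^{-\ell},2\cdot2^{-\ell},\dots,1\}^q$. It has $J_\ell=2^{\ell q}$ points, which is also the number of dyadic cubes of level $\ell$.

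## 2 Sequential cascade classifier

Let $(X_i,Y_i)$, $0\le i\le n$, be i.i.d. with law $Q$, where index $0$ is the test case. Write $\mu(x)=\mathbb E(Y\mid X=x)$. A *procedure* sees $Y_1,\dots,Y_n$, reads the training curves, reads $X_0$, and outputs $\widehat Y$. Each decision may depend on everything seen so far and on a random seed. The excess risk over the Bayes rule is

$$\mathcal E_Q=\mathbb E\big[|\mu(X_0)|\,\mathbf 1\{\widehat Y\mu(X_0)\le0\}\big].$$

We consider three ways of reading a curve.

- **(G$_R$)** At most $R\le\infty$ visits are allowed. Each returns the exact values on a dyadic grid chosen by the procedure. Distinct points are counted.
- **(E)** Each reading returns the exact value at a chosen point.
- **(N)** Each reading returns that value plus independent $N(0,\sigma_0^2)$ noise, with $\sigma_0>0$ fixed.

Let $N_i$ count the readings of $X_i$, and let $\mathcal Q$ be the class defined in Section 3. A procedure has *budget* $m$ if $\mathbb E_QN_i\le m$ for all $0\le i\le n$ and all $Q\in\mathcal Q$. Let $m^*(n,\epsilon)$ be the infimum of the budgets of procedures with $\sup_{Q\in\mathcal Q}\mathcal E_Q\le\epsilon$.

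### 2.1 Architecture

**Score space.** Fix any orthonormal basis $(\phi_j)$ of $L^2([0,1]^q)$ and put $Sx=(\langle x,\phi_j\rangle)_{j\ge1}$. Under our assumptions, $\mu=h\circ S$ for some $h$ in a known class $\mathcal H$. Its members are $L$-Lipschitz maps from a weighted sequence space $\mathbb H$ to $[-1,1]$ (Lemma 1).

**Measurement layer.** Put $r=\tau/q$ for exact readings and $r=0$ in model (N). Let $\lambda=r+\frac12$ and

$$\Gamma(\delta,u)=\min\big\{\delta^{-1/r},\ (\sqrt u/\delta)^{1/\lambda}\big\},\tag{1}$$

where the first entry is infinite if $r=0$. The cascade has stages $k=1,\dots,K$, with accuracy $\delta_k=2^{-k}$ and confidence parameter $u_k=u_0(K-k+1)$. Here $u_0$ is a large constant. Stage $k$ computes an estimate $Z_k$ of $SX$ by the rule of Lemma 2 with parameters $(\delta_k,u_k)$, using fresh randomness. On grids it uses the deterministic rule of that lemma.

**Fitting layer.** Split the training sample into groups of sizes $n_k=\lfloor n2^{k-K-1}\rfloor$. Pass group $k$ through the stages already fitted, and let $A_k$ indicate that a curve reaches stage $k$. Let $\mathcal V_k\subset\mathcal H$ be a smallest $\delta_k/2$-net in the supremum norm. For $f,g\in\mathcal V_k$, let $T_k(f,g)$ be the average over group $k$ of

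$$A_k\,(f-g)(Z_k)\,\mathbf 1\{|f-g|(Z_k)>4\delta_k\}\,\Big\{\tfrac12(f+g)(Z_k)-Y\Big\}.\tag{2}$$

Choose $\widehat h_k\in\arg\min_f\max_gT_k(f,g)$. Only curves with $A_k=1$ are measured at stage $k$.

**Classification.** A curve stops at stage $k$ if $|\widehat h_k(Z_k)|>5\delta_k$ or $k=K$, and it then receives the label $\operatorname{sign}\widehat h_k(Z_k)$, with $\operatorname{sign}0=1$. Otherwise it moves to stage $k+1$.

## 3 Minimax excess-risk theory

**Function class.** We use the $\gamma$-smooth spaces of Takakura and Suzuki [2023] and Wang et al. [2026]. For a finitely supported sequence $\boldsymbol w$ of nonnegative integers, put $|\boldsymbol w|=\sum_jw_j$. For $f\in L^2([0,1]^\infty)$, let $f_{\boldsymbol w}$ be the part of its Fourier series on the $2^{|\boldsymbol w|}$ frequencies $\boldsymbol u$ with $\lfloor2^{w_j-1}\rfloor\le|u_j|<2^{w_j}$ for all $j$. Set

$$\|f\|_\gamma^2=\sum_{\boldsymbol w}4^{\gamma(\boldsymbol w)}\|f_{\boldsymbol w}\|_2^2 .$$

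Order the basis so that $\beta_1\le\beta_2\le\cdots$, with $\beta_j\asymp j^\theta$. There are two cases.

- *Mixed smoothness:* $\gamma(\boldsymbol w)=\sum_j\beta_jw_j$, $\theta>0$ and $\beta^*=\beta_1$.
- *Anisotropic smoothness:* $\gamma(\boldsymbol w)=\max_j\beta_jw_j$, $\theta>1$ and $\beta^*=(\sum_j1/\beta_j)^{-1}$.

**Assumption 1** (Margin). For some $\alpha>0$, $\mathbb P(|\mu(X)|\le t)\le c_0t^\alpha$ for all $t>0$. For the lower bounds, $c_0$ exceeds a constant determined by the other parameters and the basis.

**Assumption 2** (Posterior). We have $\mu(x)=f\big((\sigma_s\langle x,\phi_j\rangle)_{j\ge1}\big)$ with $\|f\|_\gamma\le B$ and $\|f\|_\infty\le1$. Moreover,

$$1/\beta_1+1/(2\beta^*)<1.\tag{3}$$

**Assumption 3** (Curves). We have $\tau>q/2$, and $X$ lies almost surely in the set $\mathcal S^\tau$ of continuous functions with

$$\|x\|_2+\sup_{\boldsymbol t\ne0}|\boldsymbol t|^{-\tau}\|\Delta^{d_0}_{\boldsymbol t}x\|_2\le M.$$

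Here $d_0>\tau$ is a power of two, and $\Delta^{d_0}_{\boldsymbol t}$ is the difference of order $d_0$, integrated where it is defined.

Let $\mathcal Q$ contain all laws satisfying Assumptions 1–3. The set $\mathcal S^\tau$ is a ball of $B^\tau_{2,\infty}$, the space used by Wang et al. [2026]. Their discretization bound also uses a Lipschitz posterior, which (3) guarantees. For mixed smoothness, (3) reads $\beta_1>3/2$.

Call the class *regular* if the smoothness is mixed and $\beta_1<\beta_2$. In that case put $p=1/\beta^*$. Otherwise fix any $p\in(1/\beta^*,2)$. Define

$$\rho_n=n^{-(1+\alpha)/(2+\alpha+p)}.$$

### 3.1 Fully observed functional data

The benchmark below follows Audibert and Tsybakov [2007] and Wang et al. [2026]. We prove it for completeness.

**Proposition 3.1** (Benchmark). *Under Assumptions 1–3, every classifier that sees whole curves satisfies $\sup_{\mathcal Q}\mathcal E_Q\gtrsim n^{-(1+\alpha)/(2+\alpha+p')}$ for each fixed $p'\in(0,1/\beta^*)$. For mixed smoothness this also holds with $p'=1/\beta^*$.*

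The cascade attains $\rho_n$. Hence $\rho_n$ is the fully observed minimax rate for regular classes, and its exponent is arbitrarily close to optimal for the others.

### 3.2 Repeated visits to a grid

Put $t_\epsilon=\epsilon^{-1/(r(1+\alpha))}$ and $s_R=\sum_{i=0}^{R-1}(\alpha r)^i$. Define

$$\Psi_R(\epsilon)=t_\epsilon^{1/s_R}\quad(R<\infty),\qquad\Psi_\infty(\epsilon)=\int_1^{t_\epsilon}t^{-\alpha r}\,dt .$$

**Theorem 3.2** (Dyadic grids). *Under Assumptions 1–3, in model (G$_R$), there are $c,C,\epsilon_0>0$ such that, for all $n$ and $0<\epsilon\le\epsilon_0$,*

$$m^*(n,\epsilon)\ge c\,\Psi_R(\epsilon).$$

*If also $\epsilon\ge C\rho_n$, a cascade has excess risk at most $\epsilon$ over $\mathcal Q$ with budget $C\Psi_R(\epsilon)$.*

**Remark 3.3** (Rate interpretation). For a regular class, finite $R$ and $m$ above a constant, the minimax risk at budget $m$ is of order

$$\rho_n+m^{-r(1+\alpha)s_R}.$$

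For $R=q=1$ this is the rate of Wang et al. [2026] without its logarithmic factor. For $q>1$ the exponent contains $\tau/q$ because we count all grid points. A second visit multiplies the exponent by $1+\alpha r$.

### 3.3 Arbitrary designs and the phase diagram

Define

$$\Psi(\epsilon)=\begin{cases}\epsilon^{-(1/\lambda-\alpha)/(1+\alpha)},&\alpha\lambda<1,\\ (\log\epsilon^{-1})^{1+\alpha/2},&\alpha\lambda=1,\\ (\log\epsilon^{-1})^{1-\alpha r},&\alpha r<1<\alpha\lambda,\\ \log\log\epsilon^{-1},&\alpha r=1,\\ 1,&\alpha r>1.\end{cases}$$

**Theorem 3.4** (All sequential designs). *Under Assumptions 1–3, consider model (E) with $r=\tau/q$ or model (N) with $r=0$. There are $c,C,\epsilon_0>0$ such that, for all $n$ and $0<\epsilon\le\epsilon_0$,*

$$m^*(n,\epsilon)\ge c\,\Psi(\epsilon).$$

*If also $\epsilon\ge C\rho_n$, a cascade has excess risk at most $\epsilon$ over $\mathcal Q$ with budget $C\Psi(\epsilon)$.*

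**Remark 3.5** (Phase transition thresholds). Taking $\epsilon=C\rho_n$ in the two theorems gives Table 1. With exact readings, a bounded budget attains $\rho_n$ if and only if $\alpha\tau>q$. Since $r>1/2$, a budget of $o(\sqrt{\log n})$ suffices in model (E) whenever $\alpha\ge1$, in every dimension. With noise, no bounded budget suffices.

**Remark 3.6** (Source of the logarithms). Up to a fraction $\delta^\alpha$ of the curves have $|\mu|\asymp\delta$. Their error probability must be $O(\epsilon/\delta^{1+\alpha})$. Deterministic reading is cheaper for curves far from the boundary, and random reading is cheaper for those close to it. When $\alpha r<1<\alpha\lambda$ and $r>0$, the cost concentrates at the crossover $\delta\asymp(\log\epsilon^{-1})^{-r}$. This gives the fractional power of the logarithm.

## 4 Worked examples

Table 2 evaluates the theorems for a regular class with $\beta^*=2$ and $\alpha=1$. The fully observed rate is $n^{-4/7}$.

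**Table 2:** Order of the least budget that attains the rate $n^{-4/7}$.

| Data | One visit | Two visits | Unlimited visits | Any points, exact |
|---|---|---|---|---|
| Images, $q=2$, $\tau=3/2$ | $n^{8/21}$ | $n^{32/147}$ | $n^{2/21}$ | $(\log n)^{1/4}$ |
| Curves, $q=1$, $\tau=1$ | $n^{2/7}$ | $n^{1/7}$ | $\log n$ | $\log\log n$ |
| Curves, $q=1$, $\tau=2$ | $n^{1/7}$ | $n^{1/21}$ | $1$ | $1$ |

## 5 Conclusion and limitations

The polynomial threshold for fixed grids falls under sequential sampling, and Theorem 3.4 shows exactly how far. The bounds concern expected cost, so a few curves still receive many readings. The cascade needs the basis and the class parameters. It searches finite nets, and we claim neither computational efficiency nor a transformer implementation. Our lower bounds charge only the test curve, so the least cost of training alone may be smaller. That question, adaptation to $\alpha$, and posteriors outside (3) remain open.

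## A Additional definitions and auxiliary results

### A.1 The posterior class

Let $\mathcal H$ consist of the maps $a\mapsto f((\sigma_s(a_j))_j)$ with $\|f\|_\gamma\le B$ and $\|f\|_\infty\le1$. Each $f$ is identified with the sum of its Fourier series. The entropy argument below is a block discretization in the tradition of Birman and Solomyak [1967].

**Lemma 1.** *Under Assumption 2, $\|f\|_\infty\le C\|f\|_\gamma$. There are weights $\kappa_j>0$ with sum one such that every $h\in\mathcal H$ is $L$-Lipschitz on the Hilbert space $\mathbb H$ with norm $\|a\|^2=\sum_j\kappa_ja_j^2$. For $0<\delta\le1$, $\mathcal H$ contains a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-p}$.*

*Proof.* Let $\nu=\nu(\boldsymbol w)$ count the nonzero entries of $\boldsymbol w$. In both smoothness cases, $|\boldsymbol w|\le\gamma(\boldsymbol w)/\beta^*$ and $\beta_jw_j\le\gamma(\boldsymbol w)$. Also

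$$\sum_{\boldsymbol w}A^{\nu}2^{-\zeta\gamma(\boldsymbol w)}<\infty\qquad(A\ge1,\ \zeta>0).\tag{4}$$

In the mixed case this sum is $\prod_j\{1+A/(2^{\zeta\beta_j}-1)\}$. In the anisotropic case,
$$\sum_{\gamma(\boldsymbol w)\le T}A^\nu=\prod_j(1+A\lfloor T/\beta_j\rfloor)=e^{o(T)},$$
by dominated convergence and $\sum_j1/\beta_j<\infty$.

*Continuity.* The Fourier coefficients of $f_{\boldsymbol w}$ have absolute sum at most $2^{|\boldsymbol w|/2-\gamma(\boldsymbol w)}\|f\|_\gamma$. Since $\beta^*>1/2$, (4) gives absolute convergence and the supremum bound. Put $\zeta_0=1-1/\beta_1-1/(2\beta^*)>0$. Then

$$|f(z)-f(z')|\le2\pi B\sum_j|z_j-z_j'|\sum_{\boldsymbol w:w_j\ge1}2^{-\zeta_0\gamma(\boldsymbol w)}\le C\sum_j2^{-\zeta_0\beta_j/2}|z_j-z_j'|.$$

Take $\kappa_j\propto2^{-\zeta_0\beta_j/2}$. Cauchy–Schwarz and $|\sigma_s'|\le1$ give the Lipschitz claim.

*Entropy.* Put $T=\log_2(1/\delta)$, $y=T-\gamma(\boldsymbol w)$, $E=p\gamma(\boldsymbol w)-|\boldsymbol w|\ge0$ and $H=E+|y|$. We claim that

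$$\sup_T\sum_{\boldsymbol w}A^\nu2^{-\zeta H}<\infty\qquad(A\ge1,\ \zeta>0).\tag{5}$$

If $p>1/\beta^*$, then $E\gtrsim\gamma(\boldsymbol w)$ and (4) applies. In the regular case, $E$ does not involve $w_1$, and $E\ge(1/\beta_1-1/\beta_2)\sum_{j\ge2}\beta_jw_j$. Sum $2^{-\zeta|y|}$ over $w_1$ first, and then use (4).

Sample $f_{\boldsymbol w}$ on the product grid with $2^{w_j+3}$ equispaced points in each active coordinate. This grid has $D=8^\nu2^{|\boldsymbol w|}$ points, and the mean square over it equals $\|f_{\boldsymbol w}\|_2^2$. Bernstein's inequality for trigonometric polynomials, applied one coordinate at a time, bounds the supremum of any such block by $2^\nu$ times its grid maximum.

Let $\iota=\min(p,2-p)/2$ and $\zeta=\iota/4$. Round the grid values toward zero to multiples of $\delta2^{-\nu-\zeta H}$. By (5), two functions with the same rounded values in every block differ by at most $2\delta\sum_{\boldsymbol w}2^{-\zeta H}\le C\delta$.

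The rounded values of one block form a vector in $\mathbb Z^D$ of squared norm at most $Dx^2$, where $x=B2^{y+\nu+\zeta H}$. For every $t>0$, the number of such vectors is at most $e^{tDx^2}(\sum_{k\in\mathbb Z}e^{-tk^2})^D$. Take $t=x^{-2}$ if $x\ge1$, and $t=\log(e/x^2)$ otherwise. The log-count is then at most $C_vDx^v$ for each $v\in(0,2)$.

Use $v=p-\iota$ if $y\ge0$, and $v=p+\iota$ otherwise. Since $|\boldsymbol w|=pT-py-E$,

$$Dx^v\le C\,32^\nu\delta^{-p}\,2^{-E-\iota|y|+2\zeta H}\le C\,32^\nu\delta^{-p}\,2^{-\iota H/2}.$$

Sum over blocks by (5), keep one function for each rounding that occurs, and rescale $\delta$. ∎

### A.2 Measuring the scores

**Lemma 2.** *Let $0<\delta\le1/2$ and $u\ge1$. In models (E) and (N), a rule with at most $C\Gamma(\delta,u)$ readings returns $Z\in\mathbb H$ such that $\Delta=L\|Z-Sx\|$ satisfies*

$$\mathbb E[\Delta^2\mathbf 1\{\Delta>\delta/2\}]\le\delta^2e^{-u}\qquad(x\in\mathcal S^\tau).$$

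*With exact readings, a deterministic rule on a dyadic grid of at most $C\delta^{-1/r}$ points gives $\Delta\le\delta/2$.*

*Proof. Interpolation.* Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of coordinate degree below $d_0$ on each cube of level $j$. Whitney's inequality gives $\|x-\Pi_jx\|_2\le C2^{-j\tau}$ on $\mathcal S^\tau$ [DeVore and Popov, 1988].

Write $[g]_\ell^2=\sum_I\|g\|^2_{L^\infty(I)}$, summing over cubes of level $\ell$. Norm equivalence for polynomials gives, for $j\ge\ell$,

$$[\Pi_{j+1}x-\Pi_jx]_\ell\le[\Pi_{j+1}x-\Pi_jx]_{j+1}\le C2^{-j(\tau-q/2)}.$$

Summing over $j$ bounds $[x-\Pi_\ell x]_\ell$. Let $\mathcal I_\ell$ interpolate on each cube at its $d_0^q$ points from the grid of level $\ell+\log_2d_0$. On each cube, this operator reproduces the polynomials and is uniformly bounded in the supremum norm. Hence

$$[x-\mathcal I_\ell x]_\ell^2\le CJ_\ell^{1-2\tau/q}.\tag{6}$$

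In particular, $\mathcal S^\tau$ is uniformly bounded and $\|x-\mathcal I_\ell x\|_2\le CJ_\ell^{-\tau/q}$. Since $\|Sg\|\le\|g\|_2$, the rule $Z=S\mathcal I_\ell x$ proves the deterministic claim. We use it whenever the first entry of (1) is the smaller.

*Random exact readings.* Put $\Phi(\boldsymbol s)=(\phi_j(\boldsymbol s))_j$, so that $Sx=\int x\Phi$ and $\int\|\Phi\|^2=1$. For each cube, set
$$W_I=\int_I\|\Phi\|,\qquad n_I=\Big\lceil J_\ell\int_I\|\Phi\|^2\Big\rceil .$$
Then $\sum_In_I\le2J_\ell$ and $W_I^2\le n_I/J_\ell^2$. In each cube with $W_I>0$, draw $n_I$ independent points with density $\|\Phi\|/W_I$, and set

$$Z=S\mathcal I_\ell x+\sum_I\frac{W_I}{n_I}\sum_{i\le n_I}(x-\mathcal I_\ell x)(\boldsymbol s_{Ii})\frac{\Phi(\boldsymbol s_{Ii})}{\|\Phi(\boldsymbol s_{Ii})\|}.$$

This estimate is unbiased. The squared bounds on the norms of its independent summands add up to at most $J_\ell^{-2}[x-\mathcal I_\ell x]_\ell^2\le CJ_\ell^{-2\lambda}$. The same quantity bounds $\mathbb E\|Z-Sx\|^2$. McDiarmid's inequality therefore gives $\mathbb Ee^{\Delta^2/v^2}\le2$ with $v=CJ_\ell^{-\lambda}$.

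*Noisy readings.* Draw $J$ independent points with density $\|\Phi\|/W$, where $W=\int\|\Phi\|\le1$. Let $Z$ be the average of $W\Phi/\|\Phi\|$ times the reading. The signal terms are bounded, so McDiarmid's inequality applies to them. Given the points, the norm of the noise average is a $\sigma_0J^{-1/2}$-Lipschitz function of standard Gaussians, with mean at most $\sigma_0J^{-1/2}$. Gaussian concentration gives $\mathbb Ee^{\Delta^2/v^2}\le2$ with $v=CJ^{-1/2}$.

In both random cases, $C(\sqrt u/\delta)^{1/\lambda}$ readings make $v^2\le\delta^2/(8u)$. Since $\Delta^2\le2v^2e^{\Delta^2/(2v^2)}$,

$$\mathbb E[\Delta^2\mathbf 1\{\Delta>\delta/2\}]\le4v^2e^{-\delta^2/(8v^2)}\le\delta^2e^{-u}.\qquad∎$$

### A.3 Regression at a fixed resolution

**Lemma 3.** *Let $(A,Z,Y,\mu)$ be random, with $A\in\{0,1\}$, $|Y|\le1$ and $\mathbb E(Y\mid A,Z,\mu)=\mu$. Let $\mathcal V$ be a finite class of functions into $[-1,1]$. Fit $\widehat h$ by (2), at resolution $\delta$, from $n'$ independent copies. For $f_0\in\mathcal V$, put*
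$$\Delta_0=f_0(Z)-\mu,\qquad b_0=\mathbb E[A\Delta_0^2\mathbf 1\{|\Delta_0|>\delta\}].$$
*On a fresh copy, $W=|\widehat h(Z)-\mu|$ satisfies*

$$\mathbb E[AW^2\mathbf 1\{W>5\delta\}]\le C\big(\log|\mathcal V|/n'+b_0\big).$$

*Proof.* Let $U_f=A(f-f_0)(Z)\mathbf 1\{|f-f_0|(Z)>4\delta\}$, and let $V_f$ be the summand of $T(f,f_0)$. Then $\mathbb EV_f=\frac12\mathbb EU_f^2+\mathbb EU_f\Delta_0$. Since $\delta|U_f|\le U_f^2/4$,

$$|U_f\Delta_0|\le\tfrac14U_f^2+\tfrac18U_f^2+2A\Delta_0^2\mathbf 1\{|\Delta_0|>\delta\}.$$

Thus $\mathbb EV_f\ge\mathbb EU_f^2/8-2b_0$. Also $|V_f|\le2|U_f|\le4$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives

$$\mathbb Ee^{-V_f/64}\le\exp\{-(\mathbb EU_f^2/16-2b_0)/64\}.$$

It follows that $\Xi=\max_f\{\mathbb EU_f^2/16-2b_0-T(f,f_0)\}$ has mean at most $64\log|\mathcal V|/n'$. Because $T$ is antisymmetric,

$$T(\widehat h,f_0)\le\max_gT(\widehat h,g)\le\max_gT(f_0,g)\le\Xi+2b_0 .$$

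Therefore $\mathbb E(U_{\widehat h}^2\mid\text{sample})\le16(2\Xi+4b_0)$. Finally, $W\le5\max\{|\widehat h-f_0|(Z)/4,\,|\Delta_0|\}$, so

$$AW^2\mathbf 1\{W>5\delta\}\le25\big(U_{\widehat h}^2/16+A\Delta_0^2\mathbf 1\{|\Delta_0|>\delta\}\big).$$

Take expectations. ∎

### A.4 Summing the costs

**Lemma 4.** *Fix an integer $k_0\ge1$. For large $K$, the sum of $2^{-k\alpha}\Gamma(2^{-k},K-k+1)$ has order $\Psi(2^{-K(1+\alpha)})$, both over $1\le k\le K$ and over $k_0\le k\le K-k_0$.*

*Proof.* Every term is at most

$$2^{k(1/\lambda-\alpha)}(K-k+1)^{1/(2\lambda)}.\tag{7}$$

If $r=0$, equality always holds. If $r>0$, equality holds when $2^{k/r}\ge K-k+1$, and otherwise the term equals $2^{k(1/r-\alpha)}$. In particular, (7) is exact for $k\ge K/2$.

If $\alpha\lambda<1$, both sums have order $2^{K(1/\lambda-\alpha)}$. If $\alpha\lambda=1$, then (7) equals $(K-k+1)^{\alpha/2}$, and both have order $K^{1+\alpha/2}$. If $\alpha\lambda>1$ and $r=0$, both have order $K$.

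Suppose $\alpha\lambda>1$ and $r>0$. Put $k_*=\lfloor r\log_2(K/2)\rfloor$. The terms with $k\le k_*$ equal $2^{k(1/r-\alpha)}$. Their sum has order $K^{1-\alpha r}$, $\log K$ or $1$, according as $\alpha r<1$, $=1$ or $>1$. By (7), the remaining terms add at most
$$CK^{1/(2\lambda)}2^{-k_*(\alpha-1/\lambda)}\asymp K^{1-\alpha r}.\qquad∎$$

## B Proofs

**Proof roadmap.** We first build hard curves for an arbitrary basis and prove the benchmark. We then treat grids, followed by arbitrary designs, giving the lower bound first in each case. The analysis of the cascade in Section B.4 serves both theorems.

### B.1 Hard curves

**Lemma 5.** *There is $c_\star>0$ such that, for every integer $J\ge1$, there are smooth functions $v_1,\dots,v_J$ with disjoint supports and the following properties.*

1. *They vanish on every dyadic grid with at most $J$ points.*
2. *$\langle v_i,\phi_1\rangle=c_\star J^{-1-\tau/q}$.*
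3. *$\sum_i\xi_iv_i\in\mathcal S^\tau$ for all $\xi\in[-1,1]^J$.*

*Proof.* Take $\psi\in C_c^\infty((0,1)^q)$ with integral one. Let $\psi_I$ be its copy on a cube $I$ of level $\ell$, with the same height. Put $a_I=J_\ell\langle\psi_I,\phi_1\rangle$.

The step functions $\sum_Ia_I\mathbf 1_I$ converge to $\phi_1$ in $L^2$. Indeed, the corresponding operators have norm at most $\|\psi\|_2$ and converge to the identity on continuous functions. So there are $c_1\in(0,1)$ and $\ell_0$ such that, for $\ell\ge\ell_0$, at least $c_1J_\ell$ cubes have $|a_I|\ge c_1$.

Take the least $\ell\ge\ell_0$ with $c_1J_\ell\ge J$, so that $J\le J_\ell\le CJ$. On $J$ of these cubes, set $v_i=c_\star J^{-1-\tau/q}J_\ell\psi_I/a_I$. Properties 1 and 2 are immediate. The function $x=\sum_i\xi_iv_i$ is bounded by $Cc_\star2^{-\ell\tau}$, and

$$\|\Delta^{d_0}_{\boldsymbol t}x\|_\infty\le Cc_\star2^{-\ell\tau}\min\{1,(2^\ell|\boldsymbol t|)^{d_0}\}\le Cc_\star|\boldsymbol t|^\tau .$$

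A small $c_\star$ gives property 3. ∎

Write $x_J=\sum_{i\le J}v_i$, so that $\langle x_J,\phi_1\rangle=c_\star J^{-\tau/q}$. Both sampling lower bounds use the posterior given by $f(z)=-c\sin(2\pi z_1)$, with $c$ small. It satisfies Assumption 2, and

$$\mu(x)=g(\langle x,\phi_1\rangle),\qquad g\text{ is odd},\qquad g(t)\asymp t\ \text{ on }[0,M].\tag{8}$$

### B.2 Proof of Proposition 3.1

Put $z_\circ=\sigma_s(c_\star)$. Fix a smooth periodic function $\chi(z_1)$ that vanishes near $1/2$, has $\chi(z_\circ)>0$, and has small $\gamma$-norm. Fix $d$, with $d=1$ in the mixed case, and put $p_d=\sum_{j\le d}1/\beta_j$.

Polynomials are dense in $L^2$, so their first $d$ scores range over $\mathbb R^d$. Hence the first $d$ transformed scores of curves in $\mathcal S^\tau$ cover a neighborhood $O$ of $(\frac12,\dots,\frac12)$. Shrink $O$ so that $\chi$ vanishes on it.

For large $T$, put $w_j=\lfloor T/\beta_j\rfloor$. Take a periodic product grid with $2^{w_j+1}-1$ equispaced nodes in coordinate $j\le d$, including $z_\circ$ in the first coordinate. Some $J\gtrsim2^{Tp_d}$ nodes lie in $O$. Choose one curve for each.

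For $\xi\in\{\pm1\}^J$, let $g_\xi$ be the trigonometric polynomial with frequencies $|u_j|<2^{w_j}$ that equals $\xi$ on these nodes and zero on the others. Then $\|g_\xi\|_2\le1$, so $\|g_\xi\|_\gamma\le2^T$. Also $g_\xi=0$ whenever $z_1=z_\circ$. By Lemma 1, $f_\xi=\chi+\delta g_\xi$ satisfies Assumption 2 for $\delta=c2^{-T}$.

Give each chosen curve mass $\delta^\alpha/J$, and give the remaining mass to $x_1$ from Section B.1. Assumption 1 holds if $c_0\ge1+\chi(z_\circ)^{-\alpha}$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cn\delta^{2+\alpha+p_d}$. This is at most $1/2$ when $\delta$ is a small multiple of $n^{-1/(2+\alpha+p_d)}$. By Pinsker's inequality, each sign is then misjudged with probability at least $1/4$, on average over $\xi$. The average excess risk is at least $\delta^{1+\alpha}/4$. In the mixed case $p_1=1/\beta^*$, and in the anisotropic case $p_d\uparrow1/\beta^*$. ∎

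### B.3 Proof of the lower bound in Theorem 3.2

Put $a=\alpha r$. For each $J\in\{J_0,J_1,\dots\}$, let $X=\pm x_J$ with total probability $(1-2^{-qa})J^{-a}$ and a fair sign. Use the posterior (8). On this component $|\mu|\asymp J^{-r}$, so a geometric sum verifies Assumption 1.

Condition on the training data and the seed. Run the procedure on a test curve whose readings are all zero. Ignore visits that add no points. Let $t_1<t_2<\cdots$ be the sizes of the grids it reads, and put $t_0=1$ and $\bar t=\sup_{i\ge0}t_i$.

By Lemma 5, the true test curve vanishes on a grid of size $t$ with probability at least $t^{-a}$. Visit $i$ therefore occurs with probability at least $t_{i-1}^{-a}$, and it adds at least $t_i/2$ points. The conditional expected cost is at least $\Lambda/2$, where

$$\Lambda=\sum_{i\ge1}t_{i-1}^{-a}t_i .$$

If $\bar t<\infty$, the curves $x_{\bar t}$ and $-x_{\bar t}$ receive the same label. The conditional excess risk is then at least $c\,\bar t^{-r(1+\alpha)}$. If the overall excess risk is at most $\epsilon$, Markov's inequality gives $\bar t\ge ct_\epsilon$ with probability at least $1/2$. For small $\epsilon$, this event forces at least one visit, so $\Lambda\ge1$ on it.

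For finite $R$, iterating $t_i\le\Lambda t_{i-1}^a$ gives $\bar t\le\Lambda^{s_R}$. For $R=\infty$,

$$\Lambda\ge\sum_it_{i-1}^{-a}(t_i-t_{i-1})\ge\int_1^{\bar t}t^{-a}\,dt .$$

In either case $\mathbb EN_0\gtrsim\Psi_R(\epsilon)$. ∎

### B.4 Proof of the upper bound in Theorem 3.2

**Lemma 6.** *Use either measurement rule of Lemma 2. If $u_0$ is a large enough constant and $n\ge2^{K(2+\alpha+p)}$, then, uniformly over $\mathcal Q$,*

$$\pi_k:=\mathbb P(A_k=1)\le C\delta_k^\alpha,\qquad\mathcal E_Q\le C\delta_K^{1+\alpha}.$$

*Proof.* Let $\mu=h\circ S$, and choose $f_0\in\mathcal V_k$ within $\delta_k/2$ of $h$. Write $\Delta_0=f_0(Z_k)-\mu(X)$ and $\Delta=L\|Z_k-SX\|$. Then $|\Delta_0|\le\delta_k/2+\Delta$. So $|\Delta_0|>\delta_k$ implies both $\Delta>\delta_k/2$ and $|\Delta_0|\le2\Delta$. The measurement randomness at stage $k$ is independent of $(X,A_k)$, and Lemma 2 gives

$$\mathbb E[A_k\Delta_0^2\mathbf 1\{|\Delta_0|>\delta_k\}]\le4\delta_k^2e^{-u_k}\pi_k .$$

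Given the earlier groups and their readings, the curves in group $k$ and the test curve yield i.i.d. copies of $(A_k,Z_k,Y,\mu(X))$. A curve's own label is not used to route or measure it, so Lemma 3 applies conditionally.

Put $W_k=|\widehat h_k(Z_k)-\mu(X)|$ for the test curve. By Lemma 1 and $n_k\ge n2^{k-K-2}$,

$$b_k:=\mathbb E[A_kW_k^2\mathbf 1\{W_k>5\delta_k\}]\le C_1\Big\{\delta_k^{2+\alpha}2^{-(1+\alpha+p)(K-k)}+\delta_k^2e^{-u_k}\pi_k\Big\},\tag{9}$$

where $C_1$ does not depend on $u_0$.

A curve that passes stage $k$ has $|\mu|\le10\delta_k$ or $W_k>5\delta_k$. Therefore

$$\pi_{k+1}\le c_0(10\delta_k)^\alpha+\frac{b_k}{25\delta_k^2}\le C\delta_k^\alpha+C_1e^{-u_0}\pi_k .$$

Choose $u_0\ge1+\alpha+p$ with $C_1e^{-u_0}\le2^{-1-\alpha}$. Induction gives $\pi_k\le C\delta_k^\alpha$. Substituting into (9) yields
$$b_k/\delta_k\le C\delta_K^{1+\alpha}2^{-p(K-k)}.$$

A wrong sign at stage $k$ forces $|\mu|\le W_k$. For $k<K$, the stopping rule also forces $W_k>5\delta_k$. At stage $K$, either $W_K>5\delta_K$ or $|\mu|\le5\delta_K$. Hence

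$$\mathcal E_Q\le c_0(5\delta_K)^{1+\alpha}+\sum_{k\le K}\frac{b_k}{5\delta_k}\le C\delta_K^{1+\alpha}.\qquad∎$$

Choose the least $K$ for which this risk bound is at most $\epsilon$. Then $\delta_K^{1+\alpha}\asymp\epsilon$, and $\epsilon\ge C\rho_n$ gives the required sample size. A training curve in group $k$ follows the same law as the test curve through stage $k$ and goes no further. It therefore suffices to bound the cost of the test curve.

With unlimited visits, this cost is at most
$$C\sum_{k\le K}2^{k(1/r-\alpha)}\asymp\Psi_\infty(\epsilon).$$

For finite $R$, put $s_0=0$ and $k_i=\lceil Ks_i/s_R\rceil$. At visit $i$, read the grid needed for stage $k_i$ and run stages $k_{i-1}+1,\dots,k_i$. Skip the visit if this list is empty. The grids are nested, so the predictions are unchanged. Since $s_i-\alpha rs_{i-1}=1$, the expected cost is at most

$$C\sum_{i\le R}2^{k_i/r-\alpha k_{i-1}}\le C\,2^{K/(rs_R)}\asymp\Psi_R(\epsilon).\qquad∎$$

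### B.5 Proof of the lower bound in Theorem 3.4

The next lemma combines bump constructions as in Kunsch and Rudolf [2019] with a change of measure for sequential tests, an idea going back to Wald [1947]. We fix the sum of the signs, so that each curve has an exactly prescribed margin.

**Lemma 7.** *For $0<\delta\le c$ and $u\ge3$, there are laws $P_\pm$ on $\mathcal S^\tau$ under which $\langle X,\phi_1\rangle=\pm\delta$. Every randomized sequential test between them with both error probabilities at most $e^{-u}$ uses $N$ readings with $\mathbb E_+N\ge c\,\Gamma(\delta,u)$.*

*Proof.* Write $\Gamma=\Gamma(\delta,u)$ and note that $\Gamma\ge\delta^{-1/\lambda}$. Let $t=\lfloor c_2\Gamma\rfloor$ for a small constant $c_2$. For small $\delta$, $t$ is large and $t\asymp\Gamma$. We construct $P_\pm$ so that the first $t$ readings have Kullback–Leibler divergence at most $u/4$.

*Model (E).* Put $J=8t$ and $d=\lceil\delta J^{r+1}/(2c_\star)\rceil$. The two entries of (1) give

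$$\delta J^r\le(8c_2)^r,\qquad\delta^2J^{2r+1}\le(8c_2)^{2\lambda}u .$$

For small $c_2$ and $\delta$, these imply $d\le J/8$ and $d^2/J\le u/16$.

Under $P_\pm$, draw $\xi$ uniformly from the sign vectors with $\sum_i\xi_i=\pm2d$, and set

$$X=\frac{\delta J^{r+1}}{2dc_\star}\sum_{i\le J}\xi_iv_i .$$

The prefactor is at most one. By Lemma 5, $X\in\mathcal S^\tau$ and $\langle X,\phi_1\rangle=\pm\delta$.

A reading depends on at most one sign, and we reveal that sign to the test. Suppose $j<J/8$ signs are known and $j_+$ of them are positive. A new sign is positive with probability

$$p_\pm=\frac{J/2\pm d-j_+}{J-j}\in[\tfrac14,\tfrac34].$$

Its divergence is at most $(p_+-p_-)^2/\{p_-(1-p_-)\}\le28d^2/J^2$. By the chain rule, $t$ adaptive readings have divergence at most $4d^2/J\le u/4$.

*Model (N).* Let $P_\pm$ be the point masses at $\pm\delta x_1/c_\star$. Each reading has divergence at most $C\delta^2$, and $\Gamma=u/\delta^2$. A small $c_2$ again gives the bound $u/4$.

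*Conclusion.* Suppose $\mathbb E_+N\le t/4$. Let $F$ be the event that the test stops within $t$ readings and answers $+$. Then $P_+(F)\ge1-\frac14-e^{-u}\ge\frac12$, while $P_-(F)\le e^{-u}$. By data processing, the divergence is at least

$$P_+(F)\log\frac1{P_-(F)}-\log2\ \ge\ \frac u2-\log2\ >\ \frac u4 ,$$

a contradiction. ∎

Choose $K$ with $\epsilon\le\delta_K^{1+\alpha}<2^{1+\alpha}\epsilon$, and let $k_0$ be a large constant. For $k_0\le k\le K-k_0$, take the laws $P^k_\pm$ of Lemma 7 with

$$\delta=\delta_k,\qquad u=(K-k+1)/2 .$$

Give each of the two laws weight $\omega_k=\frac12(2^\alpha-1)2^{-k\alpha}$. The weights sum to at most one, and the remaining mass goes to $x_1$. Use the posterior (8). On level $k$ we have $|\mu|\asymp\delta_k$. A geometric sum verifies Assumption 1 with a constant independent of $K$, so this law $Q$ belongs to $\mathcal Q$.

Consider any procedure with $\mathcal E_Q\le\epsilon$. Its training data are independent of the test curve and can be absorbed into the seed. It therefore defines a sequential test between $P^k_+$ and $P^k_-$ for every $k$. Each error probability is at most

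$$\frac{\epsilon}{\omega_kg(\delta_k)}\le C\,2^{-(1+\alpha)(K-k)}\le e^{-(K-k+1)/2},$$

provided $k_0$ is large. Lemmas 7 and 4 now give

$$\mathbb E_QN_0\gtrsim\sum_{k=k_0}^{K-k_0}2^{-k\alpha}\,\Gamma(2^{-k},K-k+1)\asymp\Psi(\epsilon).$$

This argument holds even if the procedure knows $Q$. ∎

### B.6 Proof of the upper bound in Theorem 3.4

Choose $K$ as in Section B.4. By Lemma 6, the excess risk is at most $\epsilon$. By Lemmas 2, 6 and 4, every training or test curve satisfies

$$\mathbb E_QN_i\le C\sum_{k=1}^K\pi_k\,\Gamma(\delta_k,u_k)\le C\sum_{k=1}^K2^{-k\alpha}\,\Gamma(2^{-k},K-k+1)\le C\,\Psi(\epsilon).\qquad∎$$
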